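# Resale of Restricted Spectrum under α-Fair Demand: A Coase Theorem for Two Overlapping Bands and Its Failure for Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a band may be used only for certain services, such as small-cells, the welfare generated by competing service providers (SPs) depends on who holds it. We ask whether resale can repair a poor assignment. The SPs share a common technology, and all users have the same α-fair utility with $0<\alpha<1$. Bandwidth is divisible, side payments are allowed, and traders consider one trade at a time, anticipating how their rivals will reallocate bandwidth. We determine exactly which systems of use restrictions make bilateral resale efficient for all user densities, bandwidths and numbers of SPs. If each connected cluster of overlapping bands has at most two bands, then every inefficient assignment admits a bilateral trade that raises both the traders' revenue and social welfare. Every pairwise stable assignment is then optimal, given the restrictions. For every other system there are markets in which a pairwise stable assignment loses a constant fraction of welfare. There are also markets in which any profitable, welfare-raising trade needs a constant fraction of all SPs.

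## I. Introduction

Spectrum licenses often limit how a band may be used. A low power limit, for example, confines a band to small-cells, while legacy cellular bands can carry either macro- or small-cells. Chen, Berry, Honig and Subramanian [1] showed that such a restriction can cost welfare in two ways. It removes options from a social planner, and it can lead competing service providers (SPs) to use the remaining options badly. The second loss depends on the assignment of the band, and their numerical examples show it arising from a winner-take-all auction.

The standard reply, going back to Coase [4], is that the assignment should not matter if licenses can be resold. That argument does not apply directly to competitors. A trade between two SPs changes the prices faced by all the others, who then reallocate their own bandwidth. The traders may therefore lose from a trade that raises welfare, or gain from one that lowers it.

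### A. Contributions

We determine when resale removes the loss due to competition. We use the demand and technology of [1]: a common α-fair utility with $0<\alpha<1$, and spectral efficiencies that depend only on the service. We allow any number of SPs and services, and arbitrary use restrictions. Trades involve divisible bandwidth and side payments, and each is evaluated without anticipating later trades. Efficiency always means optimal welfare subject to the restrictions.

1. *A Coase Theorem for Small-Cell Restrictions*: In the model of [1] with any number of SPs, every inefficient assignment admits a sale from one SP to another that raises both their joint revenue and social welfare. We identify the seller and the buyer.

2. *Characterizing the Restrictions for Which Resale Works*: Say that two bands overlap if they permit a common service. A bilateral trade that raises both quantities exists at every inefficient assignment of every market if and only if each connected cluster of overlapping bands has at most two bands. The same condition is necessary and sufficient for all pairwise stable assignments to be efficient.

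3. *The Size of the Deals Required*: There is no intermediate case. Either two parties always suffice, or there are markets with $N$ SPs in which a profitable, welfare-raising trade needs $\Omega(N)$ parties.

4. *Social Welfare Analysis*: In the first case, random bilateral proposals, executed only if they are profitable and raise welfare, drive welfare to the optimum from any starting point. In both cases, giving each SP the same fraction of every band is efficient and leaves no profitable trade.

### B. Related work

The closest work is [1] and its extended version [2], which build on the unrestricted model of [3]. They analyze restrictions with one or two SPs and without resale. With two SPs, resale is trivially efficient, because total revenue is proportional to welfare. The difficulty begins with a third SP.

Spectrum markets are surveyed in [5], and channel trading among oligopolists is studied in [6]. Feldman [7] gave conditions under which pairwise optimality implies efficiency when there are no externalities. With externalities, resale of an indivisible good can be inefficient [8], as can contracting with many small parties [9]. Transfers and auctions of capacity in a single Cournot market are analyzed in [10], [11]. That rivals' reactions can make a deal unprofitable is the merger paradox of [12]. The dependence of those reactions on strategic substitutes and complements is due to [13]. Our counterexamples use these effects. We are not aware of an earlier characterization of the use restrictions under which resale among competitors is efficient.

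Section II gives the model. Sections III and IV treat two bands and three or more bands, respectively. Section V collects the welfare consequences, and Section VI concludes. Proofs are in the appendices.

## II. System Model

### A. SPs and Bands

There are $N\ge2$ SPs and finitely many services. We identify a *band* with the set of services that it permits, so frequencies with identical restrictions count as one band. A *band plan* is a family of distinct nonempty bands. Its *clusters* are the connected components of the graph that joins two bands when they intersect.

Band $b$ has width $B_b\ge0$. An *assignment* gives SP $i$ an amount $h_{ib}\ge0$, with $\sum_i h_{ib}=B_b$. Each SP divides each holding among the permitted services. Let $x_{im}$ be the bandwidth that SP $i$ puts into service $m$, let $X_i$ be its polytope of feasible vectors, and let $Q_m=\sum_i x_{im}$.

### B. Users

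Service $m$ has its own mass $N_m$ of users and a spectral efficiency $R_m$. A user with rate $r$ has utility $r^{1-\alpha}/(1-\alpha)$, where $\alpha\in(0,1)$ is fixed throughout. The market-clearing price per unit of bandwidth is then $p_m=a_mQ_m^{-\alpha}$, with weight $a_m=N_m^\alpha R_m^{1-\alpha}$. Revenue and social welfare are

$$S_i=\sum_m p_mx_{im},\qquad \mathrm{SW}=\sum_m\frac{a_mQ_m^{1-\alpha}}{1-\alpha}=\frac{\sum_iS_i}{1-\alpha}.\tag{1}$$

A *market* for a plan consists of $N$, the weights $a_m\ge0$ and the widths $B_b\ge0$. Zero values are allowed. We discard services and bands of zero weight or width, and then any service without a band or band without a service. Bands that become identical are pooled. None of this enlarges a cluster.

The model of [1] is the plan $\{\{0\},\{0,1\}\}$, where service 0 is small-cell service and service 1 is macro-cell service. In [1], fixed users may also join macro-cells. Appendix A shows that this does not change the equilibrium.

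### C. SP Optimization

Given an assignment, the SPs simultaneously choose $x_i\in X_i$ to maximize $S_i$. Write

$$s_{im}=\frac{x_{im}}{Q_m},\qquad \beta_m=\frac{\alpha p_m}{Q_m},\qquad \mu_{im}=p_m-\beta_mx_{im}=p_m(1-\alpha s_{im}).\tag{2}$$

Here $s_{im}$ is a market share and $\mu_{im}$ is a marginal revenue. Let $\mathrm{SW}^*$ be the largest welfare that the restrictions allow. An assignment is *efficient* if its equilibrium attains $\mathrm{SW}^*$.

**Lemma 1.**

(a) There is a unique Nash equilibrium $x$. It has $Q>0$ and is characterized by each SP $i$ using each holding only in permitted services with the highest $\mu_{im}$. It is continuous in $(a,h)$ while weights and widths stay positive.

(b) If every band that permits $m$ also permits $m'$, then in equilibrium $p_m\ge p_{m'}$, and $\mu_{im}\ge\mu_{im'}$ for all $i$.

(c) An assignment is efficient if and only if, in equilibrium, each band is used only in permitted services with the highest price.

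### D. Sequential Game and Backward Analysis

Resale precedes bandwidth allocation. A *trade* among a set $T$ of SPs is any redivision of their combined holdings. All $N$ SPs then play the new equilibrium.

A trade is *profitable* if it strictly raises $\sum_{i\in T}S_i$, so that side payments can make every participant better off. It is *improving* if it is profitable and strictly raises SW. An improving trade would pass a regulatory review based on welfare. An assignment is *pairwise stable* if no two SPs have a profitable trade, large or small.

We compute the reactions of SPs outside $T$ from the aggregate, as is standard for Cournot games [14]. For $Q>0$, define the *response*

$$x_\ell(Q)=\arg\max_{x\in X_\ell}\sum_m\Big(p_mx_m-\tfrac12\beta_mx_m^2\Big),\tag{3}$$

with $p$ and $\beta$ evaluated at $Q$. By Lemma 1(a), a profile with aggregate $Q$ is the equilibrium exactly when $x_\ell=x_\ell(Q)$ for all $\ell$. The objective is strongly concave, so $x_\ell(Q)$ is locally Lipschitz.

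## III. Scenario with Two Bands

In the model of [1], the loss due to competition arises when an SP puts unrestricted bandwidth into small-cells in order to keep the macro-cell price high. There is always a willing buyer for some of that bandwidth.

**Theorem 1 (Small-Cell Restrictions).** Consider any market for the plan $\{\{0\},\{0,1\}\}$ and any inefficient assignment. Among the SPs that use band $\{0,1\}$ in small-cells, let $i$ have the largest $x_{i0}$. There is an SP $j$ with $p_1s_{j1}<p_0s_{j0}$. For any such $j$, every sufficiently small sale of band $\{0,1\}$ from $i$ to $j$ is an improving trade.

The buyer moves the bandwidth to macro-cells, and it gains more from the higher small-cell price than it loses from the lower macro-cell price. The choice of seller ensures that no other SP expands its macro-cells in response.

Two bands can also overlap without being nested, so that each has an exclusive service besides the shared one. A sale in one band then provokes reactions in the other, which the traders may have to offset. Two parties are still enough.

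**Theorem 2 (Two Bands).** Suppose that every cluster of the plan has at most two bands. Then, in every market, every inefficient assignment admits an improving bilateral trade. In particular, every pairwise stable assignment is efficient.

## IV. Scenario with Three or More Bands

**Theorem 3 (Three Bands).** Suppose that some cluster of the plan has at least three bands. There is $\varepsilon>0$, depending only on $\alpha$, such that the following hold for all sufficiently large $N$.

(a) Some market with $N$ SPs has a pairwise stable assignment with $\mathrm{SW}\le(1-\varepsilon)\mathrm{SW}^*$.

(b) Some market with $N$ SPs has an assignment with $\mathrm{SW}\le(1-\varepsilon)\mathrm{SW}^*$ at which every profitable trade among at most $\varepsilon N$ SPs strictly lowers welfare.

Every such plan contains one of three patterns, and each defeats resale in its own way.

*Case A: Two dedicated bands, $\{0\},\{1\},\{0,1\}$.* The benefit of redeploying the flexible band is spread over many small SPs, and no small group of them can pay for it.

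*Case B: A fork, $\{0\},\{0,1\},\{0,2\}$.* Moving bandwidth out of the shared service invites entry from the other branch.

*Case C: A chain, $\{0\},\{0,1\},\{0,1,2\}$.* This is the pattern of three power classes. A correction between two adjacent tiers provokes a costly reaction between the other two.

The markets that we construct give zero weight or width to everything outside the pattern. In Cases B and C their parameters are tuned, and parts (a) and (b) use different markets. We do not claim that failure is typical.

## V. Social Welfare

Consider the following *random resale process*. In each round a pair of SPs is drawn uniformly. For each band, an independent uniform fraction proposes a division of the pair's combined holding. The proposal is executed if and only if it is an improving trade.

**Theorem 4 (Characterization).** For any band plan and any $\alpha\in(0,1)$, the following are equivalent.

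1. Every cluster has at most two bands.
2. In every market, every pairwise stable assignment is efficient.
3. In every market, every inefficient assignment admits an improving bilateral trade.
4. For some $t(N)=o(N)$, in every market every inefficient assignment admits an improving trade among at most $t(N)$ SPs.
5. In every market and from every assignment, the random resale process satisfies $\mathrm{SW}\to\mathrm{SW}^*$ almost surely.

Thus, in the model of [1], resale under a welfare review removes the loss from a winner-take-all auction, for any number of SPs. With a third overlapping band a regulator cannot count on this. It can still avoid the loss if it controls the assignment of all bands.

**Proposition 1.** For any plan and market, let $h_{ib}=\theta_iB_b$, where $\theta_i\ge0$ and $\sum_i\theta_i=1$. This assignment is efficient, and no set of SPs has a profitable trade.

## VI. Conclusions

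With a common α-fair utility and a common technology, whether bilateral resale always repairs an assignment depends only on how the use restrictions overlap. It does so when no cluster has more than two bands. Otherwise the repair can require a deal among a constant fraction of the industry. Creating a new class of license can therefore affect how well the secondary market works, apart from its direct effect on feasible deployments. We have not treated heterogeneous utilities, far-sighted traders, or the dynamics of resale without a welfare review.

## References

[1] C. Chen, R. A. Berry, M. L. Honig, and V. G. Subramanian, "The impact of small-cell bandwidth requirements on strategic operators," arXiv:1701.02384, 2017.

[2] C. Chen, R. A. Berry, M. L. Honig, and V. G. Subramanian, "Competitive resource allocation in HetNets: The impact of small-cell spectrum constraints and investment costs," arXiv:1704.05190, 2017.

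[3] C. Chen, R. A. Berry, M. L. Honig, and V. G. Subramanian, "Bandwidth optimization in HetNets with competing service providers," *IEEE INFOCOM Workshops*, 2015.

[4] R. H. Coase, "The Federal Communications Commission," *J. Law Econ.*, 1959.

[5] R. Berry, M. L. Honig, and R. Vohra, "Spectrum markets: Motivation, challenges, and implications," *IEEE Commun. Mag.*, 2010.

[6] P. Levine and N. Rickman, "Channel trading and imperfect competition: Good trades and bad trades," Univ. of Surrey DP 11/07, 2007.

[7] A. M. Feldman, "Bilateral trading processes, pairwise optimality, and Pareto optimality," *Rev. Econ. Stud.*, 1973.

[8] P. Jehiel and B. Moldovanu, "Resale markets and the assignment of property rights," *Rev. Econ. Stud.*, 1999.

[9] I. Segal, "Contracting with externalities," *Q. J. Econ.*, 1999.

[10] J. Farrell and C. Shapiro, "Asset ownership and market structure in oligopoly," *RAND J. Econ.*, 1990.

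[11] P. Eső, V. Nocke, and L. White, "Competition for scarce resources," *RAND J. Econ.*, 2010.

[12] S. Salant, S. Switzer, and R. Reynolds, "Losses from horizontal merger," *Q. J. Econ.*, 1983.

[13] J. Bulow, J. Geanakoplos, and P. Klemperer, "Multimarket oligopoly: Strategic substitutes and complements," *J. Polit. Econ.*, 1985.

[14] F. Szidarovszky and S. Yakowitz, "A new proof of the existence and uniqueness of the Cournot equilibrium," *Int. Econ. Rev.*, 1977.

[15] J. B. Rosen, "Existence and uniqueness of equilibrium points for concave N-person games," *Econometrica*, 1965.

[16] R. Bell and T. Cover, "Competitive optimality of logarithmic investment," *Math. Oper. Res.*, 1980.

## Appendix A: Proof of Lemma 1

(a) We use Rosen's method [15], as in [1]. Each $S_i$ is continuous, and it is increasing and strictly concave in $x_i$. The strategy sets are compact and convex, so an equilibrium exists. If $Q_m=0$, moving $\delta$ into service $m$ gains $a_m\delta^{1-\alpha}$ and loses $O(\delta)$. Hence $Q>0$, and the stated conditions are the first-order conditions.

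In service $m$, we have $-\partial\mu_{im}/\partial x_{jm}=\beta_m[1+\mathbf 1_{i=j}-(1+\alpha)s_{im}]$. For $v\ne0$ and $V=\sum_iv_i$, the quadratic form of this matrix is

$$\beta_m\Big[\|v\|^2+V^2-(1+\alpha)V\sum_is_{im}v_i\Big]>0,$$

since $|\sum_is_{im}v_i|\le\|v\|$ and $1+\alpha<2$. So $(\mu(x)-\mu(x'))\cdot(x-x')<0$ for $x\neq x'$. The first-order conditions of two equilibria give the opposite inequality, which proves uniqueness. Payoffs and strategy sets are continuous in $(a,h)$, so the equilibrium has a closed graph and is continuous.

(b) Shares sum to one, so some $i$ has $s_{im}>0$ and $s_{im}\ge s_{im'}$. This SP could move bandwidth from $m$ to $m'$, so $\mu_{im}\ge\mu_{im'}$, which gives $p_m\ge p_{m'}$. The inequality $\mu_{im}\ge\mu_{im'}$ holds for the same reason whenever $x_{im}>0$. If $x_{im}=0$, then $\mu_{im}=p_m\ge p_{m'}\ge\mu_{im'}$.

(c) SW is concave in $Q$ with gradient $p$. ∎

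*Relation to [1].* There, small-cells have $\lambda_S>1$ times the spectral efficiency of macro-cells. Market clearing gives the revenues (1) when $p_0\le\lambda_Sp_1$. Otherwise fixed users spill over into macro-cells, and all rate is sold at one clearing price.

In the spillover region, an SP with macro-cell bandwidth raises its total rate, and so its revenue, by moving bandwidth to small-cells. On the boundary $p_0=\lambda_Sp_1>p_1$, the SP found in (b) also gains from this move. So every equilibrium of [1] has $p_0<\lambda_Sp_1$ and satisfies (a). Conversely, our equilibrium has $p_0\le p_1$, and a deviation into the spillover region is worse than stopping at its boundary. The two games therefore have the same equilibrium.

## Appendix B: Proof of Theorem 1

We set up notation for this appendix and the next. Band $k$ is $\{0,k\}$ for $k=1,2$. In Theorem 1, service 2 is absent, band 2 is $\{0\}$, and terms with $k=2$ are omitted.

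*Equilibrium conditions.* Let $\Delta_k=p_k-p_0\ge0$ and $y_{\ell k}=\beta_kx_{\ell k}-\beta_0x_{\ell0}$, so that $\mu_{\ell k}-\mu_{\ell0}=\Delta_k-y_{\ell k}$. Define

$$A_k=\{\ell:x_{\ell k}<h_{\ell k}\},\quad I_k=\{\ell:y_{\ell k}=\Delta_k\},\quad J_k=\{\ell:y_{\ell k}<0\}.$$

Lemma 1 gives

$$y_{\ell k}\le\Delta_k,\qquad A_k\subseteq I_k,\qquad \textstyle\sum_\ell y_{\ell k}=\alpha\Delta_k.\tag{4}$$

The first two conditions also characterize the response (3) at any $Q$ with all $\Delta_k\ge0$. By Lemma 1(c), inefficiency means that $\Delta_k>0$ and $A_k\ne\emptyset$ for some $k$. For any such $k$, (4) and $\alpha<1$ give $J_k\neq\emptyset$.

Put $c_{\ell m}=1-(1+\alpha)s_{\ell m}\in[-\alpha,1]$. We use two facts repeatedly.

- For $\ell\ne\ell'$, we have $c_{\ell m}+c_{\ell'm}\ge1-\alpha$. So $c_{\ell m}>0$ if another SP supplies at least as much of service $m$.
- If $\Delta_k>0$, the members of $I_k$ have $c_{\ell k}<c_{\ell0}$, and $x_{\ell k}$ and $x_{\ell0}$ rank them in the same order.

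*Responses.* Consider aggregates $Q(\delta)=Q+\delta d$, where $\sum_md_m=0$ and $\Delta_k(\delta)\ge0$ for small $\delta>0$. A dot denotes the right derivative at $\delta=0$. For each set of active constraints, the solution of the linear optimality system for (3) is analytic in $\delta$. Hence the set $F_\ell=\{k:x_{\ell k}(Q(\delta))<h_{\ell k}\}$ is constant for small $\delta>0$, and the derivatives exist. They are continuous in $d$ because responses are Lipschitz. By continuity, $\ell\in A_k$ implies $k\in F_\ell$, which implies $\ell\in I_k$.

We have $\dot p_m=-\beta_md_m$ and $\dot\mu_{\ell m}=-\beta_m(\dot x_{\ell m}+c_{\ell m}d_m)$. For $k\notin F_\ell$, $\dot x_{\ell k}=0$. On $F_\ell\cup\{0\}$ the derivatives $\dot\mu_{\ell m}$ have a common value $\nu_\ell$, and total bandwidth is fixed. So, for $m\in F_\ell\cup\{0\}$,

$$\dot x_{\ell m}=-c_{\ell m}d_m-\frac{\nu_\ell}{\beta_m},\qquad \nu_\ell=-\frac{\sum_{m'\in F_\ell\cup\{0\}}c_{\ell m'}d_{m'}}{\sum_{m'\in F_\ell\cup\{0\}}1/\beta_{m'}}.\tag{5}$$

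In particular, with $\omega=\beta_1/(\beta_0+\beta_1)$,

$$\dot x_{\ell1}=-\omega c_{\ell1}d_1+(1-\omega)c_{\ell0}d_0\qquad\text{if }F_\ell=\{1\}.\tag{6}$$

*The traders.* Let $i\in A_1$ and $j\in J_1$. If service 2 is present, then $j\in A_2$, because $x_{j0}>0$ and $j\notin A_1$. Call the other SPs *outsiders*. To produce $Q(\delta)$, the pair must supply $z(\delta)=Q(\delta)-\sum_{\ell\ne i,j}x_\ell(Q(\delta))$. Let $r_k=\sum_{\ell\ne i,j}\dot x_{\ell k}$, so that $\dot z_k=d_k-r_k$. Let $Y_k=\beta_kz_k-\beta_0z_0$.

The pair's revenue $G=p\cdot z$ has $\dot G=\sum_k(\Delta_k\dot z_k-Y_kd_k)$. At $\delta=0$ we have $Y_1=\Delta_1+y_{j1}$ and $Y_2=\Delta_2+y_{i2}$. Therefore

$$\dot G=-y_{j1}d_1-y_{i2}d_2-\Delta_1r_1-\Delta_2r_2,\qquad \dot{\mathrm{SW}}=\Delta_1d_1+\Delta_2d_2.\tag{7}$$

For any function $w_k(\delta)$ with $\dot w_k=-\dot z_k$ and $0\le w_k(0)\le Q_0$, define $\xi_k=z_k-(\Delta_k+\beta_0w_k)/\beta_k$. Differentiating gives

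$$\frac{d(\beta_k\xi_k)}{d\delta}=(\beta_0+\beta_k)(d_k-r_k)+\beta_k\Big[1-\frac{(1+\alpha)z_k}{Q_k}\Big]d_k-\beta_0\Big[1-\frac{(1+\alpha)w_k}{Q_0}\Big]d_0.\tag{8}$$

Both brackets lie in $[-\alpha,1]$. Hence (8) is positive for $k=1$ whenever

$$d_1=1,\qquad r_1\le0,\qquad |d_0|\le1-r_1.\tag{9}$$

*Proof of the theorem.* We have $\Delta_1>0$, and $A_1$ and $J_1$ are nonempty. The condition on $j$ says exactly that $j\in J_1$. Take $(d_0,d_1)=(-1,1)$. An outsider not in $A_1$ cannot increase $x_{\ell1}$. An outsider in $A_1$ is no larger than $i$ in either service, so $\dot x_{\ell1}<0$ by (6). Thus $r_1\le0$, and both derivatives in (7) are positive.

Let $w_1=z_0-x_{j0}$, with $x_{j0}$ held fixed. Then $\xi_1(0)=x_{j1}=h_{j1}$. By (9), $\beta_1\xi_1$ increases, while $\beta_1$ decreases, so $\dot\xi_1>0$. Let $i$ sell $\xi_1(\delta)-h_{j1}$ to $j$. For small $\delta$, the supplies $(w_1,z_1-\xi_1)$ for $i$ and $(x_{j0},\xi_1)$ for $j$ are feasible and satisfy (4) at $Q(\delta)$. So $Q(\delta)$ is the new equilibrium aggregate, and the sale is improving. ∎

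## Appendix C: Proof of Theorem 2

Clusters are independent games, so consider one that is inefficient. By Lemma 1(b), services permitted by the same bands have equal prices and equal shares. Replacing them by one service of weight $(\sum a_m^{1/\alpha})^\alpha$ preserves equilibrium prices, revenues and efficiency under every assignment. A cluster with one band then has one service and is efficient. Two nested bands are covered by Theorem 1. It remains to treat the bands $\{0,1\}$ and $\{0,2\}$, where we may assume $\Delta_1>0$ and $A_1\ne\emptyset$.

*Constructing a trade.* Let $i\in A_1$ and $j\in J_1$. Put $w_k=h_{ik}+h_{jk}-z_k$, which is positive for small $\delta$, and note that $z_0=w_1+w_2$. Give $j$ the amount $\xi_1$ of band 1, and give $i$ the amount $\xi_2$ of band 2. The rest of the pair's band 1 goes to $i$, and the rest of its band 2 goes to $j$. The supplies

$$x_i=(w_1,\;z_1-\xi_1,\;\xi_2),\qquad x_j=(w_2,\;\xi_1,\;z_2-\xi_2)$$

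have $y_{i1}=\Delta_1$ and $y_{j2}=\Delta_2$. By (4), the trade is feasible and produces $Q(\delta)$ provided that

$$\xi_k\ge0\quad\text{and}\quad Y_k\le2\Delta_k,\qquad k=1,2.\tag{10}$$

At $\delta=0$ we have $Y_1<2\Delta_1$. Also $\xi_1\ge x_{j1}\ge0$, because $w_1\le x_{i0}$. So (10) holds for $k=1$ and small $\delta$ if (8) is positive for $k=1$. For $k=2$ there are two situations.

(i) If $i\notin I_2$, then at $\delta=0$ we have $Y_2<2\Delta_2$, $w_1=x_{i0}$, $w_2=x_{j0}$ and $\xi_2=x_{i2}\ge0$. It suffices that (8) be positive for $k=2$.

(ii) If $i\in I_2$, then at $\delta=0$ we have $Y_2=2\Delta_2$ and $\beta_2\xi_2=\Delta_2+\beta_0w_1>0$. It suffices that $\dot\Psi>0$, where

$$\Psi=2\Delta_2-Y_2=(2-\alpha)\Delta_2+\sum_{\ell\ne i,j}y_{\ell2}.$$

To check (ii) we use

$$\dot y_{\ell2}=\beta_2\dot x_{\ell2}-\beta_0\dot x_{\ell0}+(1+\alpha)(s_{\ell2}\dot p_2-s_{\ell0}\dot p_0).\tag{11}$$

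In each case below, $j$ is any member of $J_1$. We choose $i$ and $d=(d_0,d_1,d_2)$ so that (10) holds and both derivatives in (7) are positive.

**Case 1: $\Delta_2=0$.** By (4), every SP has $y_{\ell2}=0$, and so $c_{\ell2}=c_{\ell0}$. Let $i$ be a largest member of $A_1$. Take $d=(\theta,1,-1-\theta)$ with $\theta\ge0$. Then $\dot\Delta_2=\beta_2(1+\theta)+\beta_0\theta>0$.

An outsider with $2\in F_\ell$ has $\dot x_{\ell1}\le0$. This is automatic if $\ell\notin A_1$. If $\ell\in A_1$, it follows from (5), since $c_{\ell1}>0$ and $\nu_\ell$ has the sign of $c_{\ell0}-c_{\ell1}>0$. Together with (6), this gives $r_1\le0$ at $\theta=0$.

Moreover, $r_1$ is bounded below on $\theta\ge0$. If $F_\ell=\{1,2\}$, the expression (5) for $\dot x_{\ell1}$ does not depend on $\theta$. If $F_\ell=\{1\}$, then $\ell\in A_1$ or $x_{\ell0}=0$, so $c_{\ell0}>0$ and (6) is at least $-1$. By continuity we can choose $\theta\ge0$ with $r_1=-\theta$. Then (9) holds.

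Every outsider satisfies $\dot y_{\ell2}\ge\beta_0\dot x_{\ell1}$. If $2\in F_\ell$, this is because $\dot y_{\ell2}=\dot\Delta_2>0$. Otherwise it follows from (11) and $\dot p_2>0\ge\dot p_0$. Hence $\dot\Psi\ge(2-\alpha)\dot\Delta_2-\beta_0\theta>0$. Finally, $\dot G=-y_{j1}+\Delta_1\theta>0$ and $\dot{\mathrm{SW}}=\Delta_1>0$.

From now on, $\Delta_1,\Delta_2>0$. Then $\emptyset\ne J_1\subseteq A_2$, and therefore $\emptyset\neq J_2\subseteq A_1$, so the two bands play symmetric roles. Let $o$ be a largest supplier of service 0, and label the bands so that $o\in A_1$. Every $\ell\ne o$ has $c_{\ell0}>0$. It also has $c_{\ell k}>0$ whenever $\ell,o\in I_k$.

**Case 2: $o\notin I_2$ or $|I_1|\ge3$.** Let $i=o$ if $o\notin I_2$, and otherwise let $i$ be any member of $J_2$. Either way $i\notin I_2$. Take $d=(-1,1,0)$.

Every outsider has $\nu_\ell>0$. If $1\in F_\ell$, its sign is that of $c_{\ell0}-c_{\ell1}$. If not, then $\ell\ne o$ and its sign is that of $c_{\ell0}$. So $r_2\le0$ by (5).

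Every outsider in $I_1$ has $1\in F_\ell$. Otherwise $\ell\neq o$ and $\dot\mu_{\ell1}=-\beta_1c_{\ell1}<0<\dot\mu_{\ell0}$, contradicting $\mu_{\ell1}\ge\mu_{\ell0}$. Therefore

$$r_1\le-\sum_{\ell\in I_1\setminus\{i\}}c_{\ell1}\le0.$$

The last step holds because only $c_{o1}$ can be negative, and when it appears in the sum, so does another term. Thus (9) holds. For $k=2$, (8) equals $-(\beta_0+\beta_2)r_2+\beta_0c_{j0}>0$. Finally, $\dot G\ge-y_{j1}>0$ and $\dot{\mathrm{SW}}=\Delta_1>0$.

In the remaining cases $o\in I_2$, $I_1=\{o,u\}$ and $J_2=\{u\}$, for some $u\in A_1$. Since $o,j\in I_2$, (4) gives $-y_{u2}\ge(2-\alpha)\Delta_2$.

**Case 3: $\Delta_1<(1+\omega)\Delta_2$.** Let $i=u$ and $d=(-1,0,1)$. By (5), outsiders other than $o$ have $\dot x_{\ell1}=0$ and $\dot x_{\ell2}\le0$. If $F_o=\{1,2\}$, then $\nu_o>0$, so $\dot x_{o1}<0$ and $\dot x_{o2}<-c_{o2}$. If $F_o=\{1\}$, then $\dot x_{o2}=0$ and $\dot x_{o1}=-(1-\omega)c_{o0}$.

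Since $(1-\omega)\Delta_1<\Delta_2$, both possibilities give $\Delta_1r_1+\Delta_2r_2\le\alpha\Delta_2$. Thus $\dot G\ge2(1-\alpha)\Delta_2>0$, and $\dot{\mathrm{SW}}=\Delta_2>0$.

For $k=1$, (8) is at least $\beta_0(\min\{0,c_{o0}\}+c_{u0})>0$. For $k=2$, the coefficient of $\beta_0$ is $1-r_2+c_{j0}>0$. The coefficient of $\beta_2$ is at least $2+\min\{0,c_{o2}\}-(1+\alpha)(1-s_{o2})\ge1-\alpha$. So (10) holds.

**Case 4: $\Delta_1\ge(1+\omega)\Delta_2$.** Let $i=o$ and $d=(\theta,1,-1-\theta)$. The only outsider in $I_1$ is $u$, and $F_u=\{1\}$. So

$$v:=-r_1=\omega c_{u1}-(1-\omega)c_{u0}\theta.$$

Let $\theta_0=-\beta_2/(\beta_0+\beta_2)$, and let $\theta_1\in(0,\omega)$ solve $v=\theta$. On $[\theta_0,\theta_1]$ we have $|\theta|<1$ and $v>0$, so (9) holds. On this interval we also have $\dot p_2=\beta_2(1+\theta)>0$ and $\dot\Delta_2=\dot p_2-\dot p_0\ge0$, with equality at $\theta_0$.

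An outsider $\ell\ne u$ has $\dot x_{\ell0}=-\dot x_{\ell2}$. It has $s_{\ell2}\ge s_{\ell0}$, because $x_{\ell0}=0$ or $\ell\in A_2$. So (11) gives

$$\dot y_{\ell2}\ge(\beta_0+\beta_2)\dot x_{\ell2}\quad(\ell\ne u),\qquad \dot y_{u2}\ge-\beta_0v-\max\{0,\dot p_0\}.\tag{12}$$

For $\ell\ne u$, either $\dot x_{\ell2}=0$ or $\dot y_{\ell2}=\dot\Delta_2$. Hence $\dot y_{\ell2}\ge0$ throughout the interval, and $r_2\le0$ at $\theta_0$.

Put $\rho(\theta)=r_2-v-1-\theta$, so that $\rho(\theta_0)<0$. If $\rho(\theta_1)\le0$, choose $\theta=\theta_1$. Then $\dot p_0<0$ and $\dot\Psi\ge(2-\alpha)\dot\Delta_2-\beta_0\theta_1>0$. Otherwise choose a zero of $\rho$ in $(\theta_0,\theta_1)$. Then (12) gives

$$\dot\Psi\ge(\beta_0+\beta_2)r_2-\beta_0v-\beta_2(1+\theta)=\beta_2v+\beta_0(1+\theta)>0.$$

With either choice, (10) holds and $\rho\le0$. So

$$\dot G=-y_{j1}+(\Delta_1-\Delta_2)v-\Delta_2\rho>0,\qquad \dot{\mathrm{SW}}=\Delta_1-(1+\theta)\Delta_2>0.\qquad∎$$

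## Appendix D: Proof of Theorem 3

*Reduction to three patterns.* Choose three bands that form a connected subgraph. Label each service by the set of these bands that permit it. Two different labels of size two give Case A. Otherwise, connectedness forces the label $\{1,2,3\}$ to occur. If one label of size two occurs, say $\{1,2\}$, then bands 1 and 2 must be distinguished by the label $\{1\}$ or $\{2\}$, which gives Case C. If none occurs, then two different singleton labels occur, which gives Case B. Set all other weights and widths to zero.

In each example we give supplies and prices, and set $a_m=p_mQ_m^\alpha$. In each, a fixed amount of bandwidth could move to a service with a higher price. The weights and aggregates of these two services do not depend on $N$, and SW is bounded. So the relative welfare loss is bounded away from zero.

Primes denote values after a trade, and $\Gamma$ denotes the traders' gain. The letter $C$ denotes a large constant that may change from line to line. If outsiders do not move, the traders' revenue is concave in their total supply $z$, with *joint marginal revenue* $p_m-\beta_mz_m$. If $Q'=Q$, then $\Gamma=0$ by (3). An SP that holds only band $\{0\}$ has no choice, and we call it *passive*. Trades among passive SPs change nothing.

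### Case A

SP 1 holds one unit each of $\{1\}$ and $\{0,1\}$, and uses the latter in service 0. The other SPs share one unit of $\{0\}$ equally. Let $p_0=1$ and $p_1=(1-3\alpha/4)/(1-\alpha)>1$.

Consider SP 1 together with at most half of the others. This group's joint marginal revenue is $1-3\alpha/4$ in service 1, and at least that in service 0. So its revenue is already maximal. This shows that the profile is the equilibrium, and it proves (a) and (b).

### Case B

Fix $\sigma\in(1/(1+\alpha),1)$. SP 1 holds $1+\sigma$ of band $\{0,1\}$ and uses $\sigma$ of it in service 0. There are $n_2$ *entrants*, who share one unit of $\{0,2\}$ equally and use it in service 2. There are $n_0$ passive SPs, who share $1-\sigma$ equally. Thus $Q=(1,1,1)$. Let

$$p=\Big(1,\ \frac{1-\alpha\sigma}{1-\alpha},\ \frac1{1-\alpha/n_2}\Big).$$

SP 1 and each entrant have equal marginal revenues in their two services, so this is the equilibrium. After a trade, $Q'=(1-t+e,\,1+t,\,1-e)$, with $-1<t\le\sigma$ and $0\le e<1$. Constants depend only on $\alpha$ and $\sigma$.

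*Claim.* For small $\epsilon$, a set $T$ consisting of SP 1 and at most a fraction $\epsilon$ of each other group has no profitable trade.

We have $p_0'\le(1-\sigma)^{-\alpha}$. If $e>0$, some SP uses band $\{0,2\}$ in service 0, so $(1-\alpha)p_2'\le p_0'$. Hence $e$ is bounded away from 1, and $p_2'\le p_2+Ce$.

An entrant outside $T$ moves at most $e$ into service 0. Its marginal revenues therefore satisfy

$$\mu_2'\le p_2'(1-\alpha/n_2+\alpha e)\le1+Ce,\qquad \mu_0'\ge p_0'-Ce\ge1+\alpha t-Ce.$$

By Lemma 1(b), $t\le Ce$, and so $p_0'\le1+Ce$. The set $T$ holds at most $\epsilon$ of each of $\{0\}$ and $\{0,2\}$, and $p_0'\le p_2'$. It follows that

$$\Gamma\le F(t,e)-F(0,0)+C\epsilon e,\qquad F(t,e)=p_1(1+t)^{1-\alpha}+(\sigma-t)(1-t+e)^{-\alpha}.$$

The function $F(\cdot,0)$ is strongly concave with its maximum at 0. Hence $F(t,e)-F(0,0)\le-[t^2+(\sigma-t)e]/C$. Considering $t\le\sigma/2$ and $t>\sigma/2$ separately, this is at most $-e/C$. The claim follows.

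*Part (a).* Take $n_2=1$ and $n_0=N-2$. The claim covers SP 1 with a passive SP. SP 1 and the entrant have only passive outsiders and joint marginal revenues $(1-\alpha\sigma,1-\alpha\sigma,1)$, so their revenue is maximal. A trade between the entrant and a passive SP leaves $Q$ unchanged, since at $Q$ any SP has $\mu_2\ge(1-\alpha)p_2=1\ge\mu_0$.

*Part (b).* Take $n_0$ and $n_2$ as equal as possible. By the claim, we need only consider sets $T$ without SP 1 that contain at most a fraction $\epsilon$ of the entrants.

First confine the entrants outside $T$ to service 2, and take the resulting equilibrium after the trade. It has $e\le\epsilon$. For fixed $x$, the function

$$q\mapsto q^{-\alpha}(1-\alpha x/q)\tag{13}$$

increases for $q<(1+\alpha)x$ and decreases afterwards. If $\epsilon<(1+\alpha)\sigma-1$, the extra supply $e$ therefore weakly raises SP 1's marginal revenue in service 0 at its old allocation. So $t\le0$ and $p_0'\le1$.

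For large $n_2$, (13) also shows that the confined entrants have $\mu_2'\ge1\ge p_0'$. Hence this is the true equilibrium. By concavity, welfare changes by at most $(p_1-1)t-(p_2-1)e$. This is negative unless $Q'=Q$.

### Case C, part (a)

Choose $\Delta$, $q$ and $\sigma$ positive and small, in that order, and then $N$ large. Put $\gamma=\alpha-(1-\alpha)\Delta-\sigma$.

- SP 1 holds only band $\{0,1\}$ and supplies $(\sigma,\sigma+\Delta,0)$.
- SP 2 supplies $(\gamma,\gamma,q)$, using band $\{0,\dots,m\}$ for service $m$.
- The other SPs are passive and hold $\eta=(1-\alpha)\Delta/(N-2)$ each.

Thus $Q=(\alpha,\alpha(1+\Delta),q)$. Let $p=(1,\,1+\Delta,\,(1+\Delta-\gamma)/(1-\alpha))$, so that $\beta_0=\beta_1=1$. Then $\mu_{10}=\mu_{11}$ and $\mu_{20}<\mu_{21}=\mu_{22}$, so this is the equilibrium. Small $\Delta$ and $\sigma$ ensure that $s_{10}<1/2$, that $s_{11}<(1-\alpha)^{1/\alpha}$, and that $c_{21}$ is negative and bounded away from zero.

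*SPs 1 and 2.* All outsiders are passive. The joint marginal revenues are $(1-\gamma-\sigma,\,1-\gamma-\sigma,\,1+\Delta-\gamma)$, so the pair's revenue is maximal.

*SP 1 and a passive SP.* Here constants may depend on $\alpha$, $\Delta$ and $q$. If $\sigma=\eta=0$, every trade leaves $Q$ unchanged, because each trader has $\mu_1\ge p_1-\Delta=p_0$. Treat the passive outsiders as one SP. By continuity and compactness, every trade then moves $Q$ arbitrarily little once $\sigma$ and $\eta$ are small.

So SP 2 only moves some $e\ge0$ from service 2 to service 1, while the pair moves some $t$ from service 0 to service 1. We have

$$\mu_{22}'=\mu_{22}+O(e),\qquad \mu_{21}'=\mu_{21}-c_{21}t+O(e+t^2).$$

Since $\mu_{22}'\ge\mu_{21}'$ and $c_{21}<0$, it follows that $t\le Ce$. At $e=0$, the pair's revenue is concave in $t$ with slope $\eta$ at 0. Its derivative in $e$ is at most $-1/C$. Hence $\Gamma\le\eta t-e/C\le0$ for large $N$.

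*SP 2 and a passive SP.* Here constants depend only on $\alpha$ and $\Delta$. The pair's new supply is $z'=(\gamma+\eta+f,\ \gamma+e-f,\ q-e)$, with $0\le e\le q$ and $f\ge0$. SP 1 moves some $r\le\sigma$ from service 0 to service 1.

Let $M_m(\tau)$ be SP 1's marginal revenue in service $m$ at its old allocation when its rivals add $\tau$ to that service. Both $M_0$ and $M_1$ are Lipschitz on the relevant ranges, and they decrease for $\tau\ge0$. Also $M_1(-\gamma)=(1-\alpha)p_1s_{11}^{-\alpha}\ge M_1(0)$. By (13), $M_1\ge M_1(0)$ on all of $[-\gamma,0]$. Hence

$$-Ce\le M_1(e-f)-M_0(f)\le Cf.$$

SP 1's revenue is strongly concave in $r$, so $-Ce\le r\le\min\{\sigma,Cf\}$.

If $r$ were zero, concavity would bound the gain by $-\Delta f-e^2/(Cq)$, where the last term comes from service 2. The derivative of the pair's revenue in $r$ is $\beta_0'z_0'-\beta_1'z_1'$. It equals $\eta$ at $e=f=r=0$, and it is Lipschitz because $Q_0'\ge\alpha/2$ and $Q_1'\ge\Delta/2$. Therefore

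$$\Gamma\le-\Delta f-\frac{e^2}{Cq}+\eta r+C|r|(e+f)\le-\big[\Delta-C(\eta+\sigma+q)\big]f-\Big[\frac1{Cq}-C\Big]e^2\le0.$$

### Case C, part (b)

Choose $\kappa$ small, and then $\sigma$ and $\epsilon$ small. Let $p=(1,1+2\kappa,1+4\kappa)$ and $Q=\alpha p$, so that every $\beta_m=1$. SPs 1 and 2 supply

$$x_1=(\kappa,3\kappa,4\kappa),\qquad x_2=(\kappa,2\kappa,4\kappa).$$

The other, *small*, SPs share $Q-x_1-x_2$ equally. Service $m$ is supplied from band $\{0,\dots,m\}$, with one exception: for $k=1,2$, SP $k$ supplies $\sigma$ units of service $k-1$ from band $\{0,\dots,k\}$. The marginal revenues of SPs 1 and 2 are $(1-\kappa,1-\kappa,1)$ and $(1-\kappa,1,1)$. Those of a small SP increase in $m$ by more than $2\kappa$ at each step. So this is the equilibrium.

Let $T$ contain a fraction $\theta\le\epsilon$ of the small SPs, and consider a trade that does not lower welfare. We show that $\Gamma\le0$. For $k=1,2$, put $D_k=\sum_{m\ge k}(Q_m'-Q_m)$, and let $|D|=\max_k|D_k|$. Feasibility gives $D_k\le\sigma$, and concavity of SW gives $D_1+D_2\ge0$. Hence $|D|\le\sigma$, and small outsiders do not move.

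If SP $k$ is an outsider, it only moves some $r_k$ from service $k-1$ to service $k$. Its shares are $O(\kappa)$, so the calculation behind (6) gives

$$r_k=\min\{\sigma,\rho_k\},\qquad \big|\rho_k-(\tfrac12D_{3-k}-D_k)\big|\le|D|/100.$$

In this event $T$ cannot increase its supply to the services $m\ge k$, so $D_k\le r_k$. If $k\in T$, set $r_k=0$. With $z$ the old supply of $T$,

$$\Gamma=\sum_{k=1}^2\big[2\kappa(D_k-r_k)-(z_k-z_{k-1})D_k\big]+O(|D|^2).\tag{14}$$

The small members of $T$ contribute $-\theta(3-2\alpha)\kappa$ to each $z_k-z_{k-1}$.

Suppose that $1,2\in T$. Then no outsider moves, so the remainder in (14) is nonpositive by concavity. For $\epsilon\le1/3$,

$$\Gamma\le-\kappa[1-\theta(3-2\alpha)](D_1+D_2)\le0.$$

Suppose that $2\notin T$. Then $-D_1\le D_2\le D_1/4+|D|/200$. This forces $|D|=D_1$, $D_2\le0.26D_1$ and $r_2\ge|D|/5$. If also $1\notin T$, the same bounds with the indices exchanged give $D=0$. If $1\in T$, then (14) gives

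$$\Gamma/\kappa=D_2-2r_2+O(\epsilon+\sigma/\kappa)|D|\le-r_2+|D|/100\le0.$$

The case $1\notin T$, $2\in T$ follows by exchanging the indices. ∎

## Appendix E: Proofs of Theorem 4 and Proposition 1

*Theorem 4.* By Theorem 2, statement 1 implies statement 3, which in turn implies 2 and 4. If 1 fails, Theorem 3(a) refutes 2 and 5, and Theorem 3(b) refutes 4. It remains to show that 3 implies 5.

For $\epsilon>0$, let $K$ be the compact set of assignments with $\mathrm{SW}\le\mathrm{SW}^*-\epsilon$. Each $h\in K$ admits an improving proposal. By Lemma 1(a), all nearby proposals are improving at all nearby assignments, with a welfare gain bounded away from zero.

A finite cover of $K$ now gives $\pi,\gamma>0$ such that each round starting in $K$ raises welfare by at least $\gamma$ with probability at least $\pi$. Welfare is bounded and never falls, so almost surely the process leaves $K$ and does not return. Let $\epsilon\to0$ along a sequence. ∎

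*Proposition 1.* Let $Q^*$ be the optimal aggregate, with prices $p^*$ and total revenue $R^*=p^*\cdot Q^*$. At $x_i=\theta_iQ^*$ we have $\mu_{im}=(1-\alpha\theta_i)p_m^*$. By Lemma 1, this profile is the equilibrium, and it is efficient.

The remaining argument resembles the competitive optimality of proportional investment [16]. Consider a trade among $T$ and an outsider $\ell$ with $\theta_\ell>0$. Its rivals supply $(1-\theta_\ell)\tilde Q$ for some feasible aggregate $\tilde Q$, and optimality of $Q^*$ gives $p^*\cdot\tilde Q\le R^*$. By supplying $\theta_\ell Q^*$, SP $\ell$ would earn

$$\theta_\ell\sum_mp_m^*Q_m^*\Big(\theta_\ell+(1-\theta_\ell)\frac{\tilde Q_m}{Q_m^*}\Big)^{-\alpha}\ge\theta_\ell R^*,$$

by Jensen's inequality. So no outsider's equilibrium revenue falls. Total revenue is at most $R^*$ by (1), so the revenue of $T$ cannot rise. ∎
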